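# On the Decidability of Model Checking for the Interval Temporal Logic HS beyond Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model checking (MC) for Halpern and Shoham's interval temporal logic HS, regular expressions relax the homogeneity assumption while preserving decidability. We ask whether any non-regular language can be used in the same way. We add one arbitrary language $L$ of finite words to the regular expressions, and interpret formulas over finite Kripke structures under the state-based semantics. We prove that, for HS with the two modalities that extend an interval by exactly one state, MC is decidable if and only if $L$ is regular. No hypothesis on $L$ is needed; in particular, $L$ need not have a neutral letter. We also prove that the equivalence fails without the two modalities: there is a computable non-regular language for which MC for full HS is decidable.

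## 1 Introduction

Model checking (MC) decides whether the computations of a system satisfy a temporal specification. In Halpern and Shoham's logic HS [9], specifications speak of intervals, which in a Kripke structure are finite paths. A Kripke structure labels only states, so one must first say how an interval gets its labels.

The standard answer is the *homogeneity assumption*: a letter holds on an interval when it holds at all of its states. Under this assumption MC for full HS is decidable [13], and satisfiability for the logic of prefixes and suffixes is EXPSPACE-complete [6]. Lomuscio and Michaliszyn [11] proposed to define the labeling by regular expressions over the component states. Bozzelli, Molinari, Montanari, and Peron proved that MC for full HS remains decidable in this setting [2], and that it is $\mathbf{AEXP_{pol}}$-complete for the two syntactically maximal fragments [3]. Their algorithm replaces a path by one of finitely many *summaries*, which record its effect on the automata for the labels. They conclude by asking for more general, inherently interval-based descriptions of systems.

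In this paper, we study how far this relaxation of homogeneity can go. We fix an arbitrary language $L$ and allow it as an atomic formula. As for the regular expressions of [3], its letters are specified by propositional conditions on states. We call the resulting logic $\mathsf{HS}(L)$.

We write $\mathsf{HS}^1(L)$ for its extension with the modalities $\langle\overline B\rangle_1$ and $\langle\overline E\rangle_1$, which add exactly one state on the right and on the left. They are special cases of the length-difference modalities of [4], and they preserve decidability when labels are regular.

**Theorem 1.** *Let $L$ be any language over a finite alphabet. MC for $\mathsf{HS}^1(L)$ is decidable if and only if $L$ is regular. If $L$ is not regular, it is undecidable already on a fixed Kripke structure.*

**Theorem 2.** *There is a computable non-regular language $L$ such that MC for $\mathsf{HS}(L)$ is decidable.*

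| | $\mathsf{HS}(L)$ | $\mathsf{HS}^1(L)$ |
|---|---|---|
| $L$ regular | decidable [2] | decidable |
| $L$ non-regular | **decidable for some $L$** | **undecidable for every $L$** |

*Table 1: MC over finite Kripke structures under the state-based semantics. Our main results are in bold.*

The closest earlier result is due to Zetzsche, Kuske, and Lohrey [15]: every non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Bojańczyk, Kelmendi, Stefański, and Zetzsche [1] extended it to infinite words. We borrow from these works the idea of defining the Myhill–Nerode equivalence inside the formalism.

Their arguments rely on two further resources. They quantify over relabelings of a word, and they let $L$ skip positions, by erasing or by a neutral letter. The second resource matters: with synchronous transductions, some non-regular languages generate only recursive languages [15]. Our logic has neither resource. An atom reads every state of the interval, and a modality can change an interval only at its ends.

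We obtain Theorem 1 from a dichotomy. From $L$ we derive a language in which arbitrarily many suffixes of one word can wait to be completed. Either they can wait as long as we like, which gives asynchronous behaviour, or they have finite deadlines of unbounded size. Deadlines provide timers, and timers let a formula discard an interval and rebuild another of the same length. The first case ends with a twin-shuffle encoding, as in [7]. The second ends with a counter machine that copies its counters by means of a sparse set of lengths, in the spirit of [8, 10].

Section 2 introduces the logics. Section 3 proves the property of non-regular languages on which the dichotomy rests. Sections 4 and 5 prove Theorems 1 and 2, respectively.

## 2 Preliminaries

All alphabets are finite and non-empty. For a word $w$, we write $w(i,j)$ for its factor from position $i$ to position $j$, and $w(i,\cdot)$ for its suffix from $i$. Prefixes, suffixes, and factors need not be proper unless we say so. An *extension* of $w$ is a word $wv$. The set of prefixes of words of $K$ is $\mathrm{Pref}(K)$. We put $KR^{-1}=\{u\mid uv\in K\text{ for some }v\in R\}$, and define $R^{-1}K$ symmetrically. A *coding* is a map between alphabets, applied letter by letter.

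### 2.1 The logics $\mathsf{HS}(L)$ and $\mathsf{HS}^1(L)$

A finite Kripke structure $\mathcal K$ has a finite set $S$ of states, a transition relation, an initial state, and a labeling $\mu:S\to2^{AP}$, where $AP$ is a finite set of proposition letters. A *trace* is a non-empty finite path, viewed as a word over $S$.

Fix $L\subseteq\Sigma^*$. The formulas of $\mathsf{HS}(L)$ are
$$\varphi::=r\mid L[h]\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle B\rangle\varphi\mid\langle E\rangle\varphi\mid\langle\overline B\rangle\varphi\mid\langle\overline E\rangle\varphi .$$
Here $r$ is a regular expression whose atoms are propositional formulas over $AP$, and $h:2^{AP}\to\Sigma$ is a coding. Following the state-based semantics of [3], a trace $\rho$ satisfies:

- $r$, if $\mu(\rho)$ matches $r$;
- $L[h]$, if $h(\mu(\rho))\in L$;
- $\langle B\rangle\varphi$ (resp., $\langle E\rangle\varphi$), if a non-empty proper prefix (resp., suffix) of $\rho$ satisfies $\varphi$;
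- $\langle\overline B\rangle\varphi$ (resp., $\langle\overline E\rangle\varphi$), if some trace $\rho v$ (resp., $v\rho$) with $|v|\geq1$ satisfies $\varphi$.

The logic $\mathsf{HS}^1(L)$ also has $\langle\overline B\rangle_1$ and $\langle\overline E\rangle_1$, defined by the last clause with $|v|=1$.

We write $[X]$ for $\neg\langle X\rangle\neg$. The other Allen modalities are abbreviations. For instance, $\langle A\rangle\varphi$ is $\chi\vee\langle E\rangle\chi$, where $\chi=\top\wedge(\varphi\vee\langle\overline B\rangle\varphi)$ and the expression $\top$ matches the words of length one.

The MC problem asks, given $\mathcal K$ and $\varphi$, whether all traces from the initial state satisfy $\varphi$, written $\mathcal K\models\varphi$. If $L$ is regular, induction on $\varphi$ effectively yields a finite automaton for the traces satisfying $\varphi$. This proves the easy direction of Theorem 1.

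### 2.2 Definable languages

**Definition 3.** The *definable* languages form the least class that contains $L$ and all regular languages, and is closed under:

- Boolean operations and inverse codings;
- $K\mapsto K\Gamma^+$ and $K\mapsto\Gamma^+K$, where $\Gamma$ is the alphabet of $K$;
- $K\mapsto KR^{-1}$ and $K\mapsto R^{-1}K$, for regular $R$.

We describe definable languages by words with several tracks and with marks on positions. An inverse coding selects a track. Together with intersection with a regular language, it also enlarges or restricts the alphabet. The second item quantifies over prefixes, suffixes, and factors. In particular, we can test the factor between two unique marks, since beginning and ending with these marks is a regular condition. The third item quantifies over continuations of the word. There is no operation that quantifies over the contents of an existing track.

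**Proposition 4.** *For every definable $K\subseteq\Gamma^*$, there are a finite Kripke structure $\mathcal K$ and an $\mathsf{HS}^1(L)$ formula $\varphi$ with the following property. From a regular $R\subseteq\Gamma^+$ one can compute an expression $r$ such that $K\cap R=\emptyset$ iff $\mathcal K\models[E]\neg(\varphi\wedge r)$.*

*Proof.* The *complete* structure over a set of propositions has all valuations as states and all pairs as transitions. We prove the following by induction on $K$. For each coding $g:2^{AP}\to\Gamma$, there are a finite set $F$ of fresh propositions and a formula $\varphi$ such that, in every complete structure over a superset of $AP\cup F$, a trace $w$ on which $F$ is everywhere false satisfies $\varphi$ iff $g(w)\in K$.

The base cases, Boolean operations, and inverse codings are immediate. For $K\Gamma^+$, use $\langle B\rangle\varphi$, or a tautology if $\varepsilon\in K$.

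For $KR^{-1}$, take fresh propositions $z_\gamma$, for $\gamma\in\Gamma$. Let $g'$ return $\gamma$ when $z_\gamma$ is the only one of them that holds, and agree with $g$ otherwise. The inductive hypothesis for $K$ and $g'$ gives $\varphi'$ and $F'$. Let $F$ consist of $F'$ and the $z_\gamma$. Let $\mathit{old}$ say that $F$ is false, and let $\mathit{new}$ say that $F'$ is false and exactly one $z_\gamma$ holds. Let $r'$ match the non-empty sequences of $\mathit{new}$ states whose $g'$-image is in $R$. With $\psi=(\mathit{old}^+\cdot r')\wedge\varphi'$, use
$$\langle\overline B\rangle_1\big((\top^*\cdot\mathit{new})\wedge(\psi\vee\langle\overline B\rangle\psi)\big),$$
adding the disjunct $\varphi'$ if $\varepsilon\in R$. The one-step modality forces the new states to begin right after $w$. The left-hand operations are symmetric.

Finally, take $g$ surjective, and let $r$ say that $F$ is false and the $g$-image is in $R$. Every trace of the complete structure is a proper suffix of an initial trace, so the claim follows. ∎

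## 3 A suffix-code property of non-regular languages

In this section and the next, $L$ is not regular. A word $t$ *distinguishes* $u_1$ and $u_2$ if exactly one of $u_1t$ and $u_2t$ is in $L$. We write $u_1\sim u_2$ if no word distinguishes them. This equivalence has infinitely many classes on $\Sigma^+$.

**Proposition 5.** *There is a definable language $C$ such that no word of $C$ is a proper suffix of another, and there are words with arbitrarily many suffixes in $\mathrm{Pref}(C)$.*

*Proof.* Non-regularity and the operations of Definition 3 are invariant under reversal. It therefore suffices to prove the mirror statement: there is a definable prefix-free language $C'$, and there are words with arbitrarily many prefixes that are suffixes of words of $C'$.

A *context* $c$ is a word with two $\Sigma$-tracks, each carrying exactly one mark. It represents the pair $(u_1,u_2)$ of suffixes of the tracks that begin at the marks. Every pair of non-empty words is represented. The language
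$$\mathit{Dif}=\{cw\mid c\text{ represents }(u_1,u_2)\text{ and }w\in\Sigma^*\text{ distinguishes }u_1,u_2\}$$
is definable.

We allow each position of $w$ to carry one *probe*, which is either the symbol $\mathit{now}$ or a letter $a\in\Sigma$. Consider a probe at the end of the prefix $v$ of $w$. It *succeeds* for $c$ if:

- it is $\mathit{now}$, and $cv\in\mathit{Dif}$; or
- it is $a$, and $cv\in\mathit{Dif}\,(a\Sigma^*)^{-1}$, that is, $u_1va\not\sim u_2va$.

Let $K$ consist of the words $cw$ whose last position carries a successful probe. Then $C'=K\setminus K\Gamma^+$, where $\Gamma$ is the alphabet of $K$, is definable and prefix-free.

Call $w\in\Sigma^*$ *wide* if the words $uw$, for $u\in\Sigma^+$, lie in infinitely many $\sim$-classes. The empty word is wide. If $w$ is wide, so is some $wa$: the class of $uw$ is determined by its membership in $L$ and the classes of the words $uwa$.

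The pairs for which a given probe fails form an equivalence on $\Sigma^+$. It has finite index if the probe is $\mathit{now}$, or if the probe is $a$ and $va$ is not wide.

By induction on $m$, we build a wide word $w$ with $m$ probes of finite index, each of which is the first to succeed for some context. Given such a word, first append a letter without a probe so that it stays wide, and call the result $w$ again. By the pigeonhole principle, there are $u_1,u_2$ for which all $m$ probes fail and $u_1w\not\sim u_2w$. Let $t$ distinguish $u_1w$ and $u_2w$.

If $wt$ is wide, take $wt$ and put $\mathit{now}$ at its end. Otherwise, write $t=t'at''$, where $wt'$ is wide and $wt'a$ is not. Take $wt'$ and put $a$ at its end. In both cases the new probe has finite index, and it is the first to succeed for $(u_1,u_2)$.

Each prefix ending at a probe is thus a suffix of a word of $C'$. ∎

## 4 Undecidability of MC for $\mathsf{HS}^1(L)$

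By Proposition 4, the next result completes the proof of Theorem 1.

**Theorem 6.** *For every non-regular $L$, there is a definable language $K$ such that it is undecidable whether $K$ intersects a given regular language.*

In particular, a class that contains the regular languages, has the closure properties of Definition 3, and has a decidable regular intersection problem contains only regular languages.

Fix $C\subseteq\Gamma^*$ as in Proposition 5, and let $A=\mathrm{Pref}(C)$. A set $X$ of positions is *alive* in $w$ if $w(x,\cdot)\in A$ for all $x\in X$. Let $T$ consist of the words over $\Gamma\times\{0,1\}$ whose set of marked positions is alive. It is definable and prefix-closed. The *height* of $u\in T$ is $\sup\{|v|\mid uv\in T\}$.

We distinguish two cases, according to whether the finite heights are bounded. The case, and finitely many constants below, depend on $L$. They need not be computed, since $L$ is fixed.

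### 4.1 Bounded finite heights

Assume that every finite height is less than $H$. If $X$ is a set of positions of $w$ that is alive in some $wv$ with $|v|=H$, then $X$ is alive in arbitrarily long extensions of $w$. We call such a set *lasting* in $w$.

The *colour* of a position $x$ in $w$ records whether $w(x,\cdot)\in C$ and, for each $a\in\Gamma$, whether $w(x,\cdot)a\in A$. There are finitely many colours, say $\kappa$. Having a given colour is a definable property of $w(x,\cdot)$.

**Lemma 7.** *Let $X$ be alive in $w$.*

1. *If $|X|$ is large enough in terms of $n$, then $X$ has a lasting subset of size $n$.*
2. *If $|X|\geq2$, then $w$ has an extension in which $X$ is alive and not monochromatic.*

*Proof.* For each $x\in X$, choose $t_x$ with $w(x,\cdot)t_x\in C$. Since $C$ is suffix-free, no word completes two different positions.

(1) The words $t_x$ are distinct, so boundedly many are shorter than $H$. Among the others, a fraction at least $|\Gamma|^{-H}$ share their first $H$ letters. The corresponding positions form a lasting set.

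(2) Fix $x\in X$ and append $t_x$ one letter at a time. While $X$ is alive and monochromatic, the next letter keeps all of $X$ alive, because it keeps $x$ alive. At the end of $t_x$, only $x$ starts a suffix in $C$. So $X$ ceases to be monochromatic, and it is alive when this first happens. ∎

**Definition 8.** A sequence $(x_1,c_1),\dots,(x_m,c_m)$ of positions of $w$ and colours is *elastic* in $w$ if $m=0$, or there are arbitrarily long extensions $w'$ of $w$ such that:

- in $w'$, the positions $x_2,\dots,x_m$ have colour $c_1$, and $x_1$ does not;
- $(x_2,c_2),\dots,(x_m,c_m)$ is elastic in $w'$.

By induction on the length, subsequences of elastic sequences are elastic.

**Lemma 9.** *There are a colour $c$ and a direction, increasing or decreasing, with the following property. For every $m$, some word has an elastic sequence $(x_1,c),\dots,(x_m,c)$ whose positions are strictly monotone in that direction.*

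*Proof.* We first show that there are numbers $N_m$ such that every alive set $X$ of size at least $N_m$, in any word $w$, contains the positions of an elastic sequence of length $m$. This is trivial for $m=0$.

For the step, Lemma 7(1) gives a lasting subset $X'$ of size $\kappa N_m+2$. By Lemma 7(2), there are arbitrarily long extensions $w'$ in which $X'$ is alive and not monochromatic. In each of them, take a largest colour class, of colour $c'$, and a position $x\in X'$ outside it. By induction, the class supplies an elastic sequence of length $m$ in $w'$. Prepend $(x,c')$ to it. Only finitely many sequences can result, so one of them results from arbitrarily long $w'$. That sequence is elastic in $w$.

By Proposition 5, there are therefore elastic sequences of every length. Their positions are distinct. The pigeonhole principle and the Erdős–Szekeres theorem give arbitrarily long monotone subsequences with a constant colour. One colour and one direction occur for infinitely many lengths, and hence for all lengths. ∎

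*Proof of Theorem 6 in the bounded case.* Consider words with two $\Gamma$-tracks. A position may be marked as a *source*, a *1-target*, or a *2-target*, and each marked position carries a bit.

For $e\in\{1,2\}$, let $M_e$ contain the words that start at a source $x$ and end at the first $e$-target $y$ with the following property: on track $e$, cut off after $y$, the colour of $x$ is not $c$. This language is definable. When the factor from $x$ to $y$ is in $M_e$, we call $x$ and $y$ *$e$-partners*. Each source has at most one $e$-partner.

Let $K$ require the following, for both values of $e$.

1. Every source and every $e$-target has an $e$-partner.
2. Partners carry the same bit.
3. In the increasing case, no factor in $M_e$ has a proper factor in $M_e$. In the decreasing case, no factor has both a prefix in $M_e$ and a proper suffix in $M_e$.

These conditions are definable. For instance, the first says that each suffix starting at a source has a prefix in $M_e$, and each prefix ending at an $e$-target has a suffix in $M_e$.

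Conditions 1 and 3 make $e$-partnership a monotone bijection from sources to $e$-targets, with the same direction for both values of $e$. Hence, in a word of $K$, the 1-targets and the 2-targets spell the same bit string.

Conversely, take a bit string of length $m$ and any interleaving of two copies of it. Start both tracks with the word given by Lemma 9, and make $x_1,\dots,x_m$ the sources. Go through the interleaving. When the next bit belongs to copy $e$, apply the next step of Definition 8 to track $e$, making it longer than both current tracks. Mark its last position as an $e$-target with that bit. Finally, pad the tracks to the same length.

On track $e$, the position $x_j$ has colour $c$ at the first $j-1$ $e$-targets, and another colour at the $j$-th. So the $j$-th $e$-target is its partner. Giving $x_j$ the $j$-th bit produces a word of $K$.

Now let $(u_i,v_i)_{i\leq n}$ be an instance of Post's correspondence problem with non-empty binary words. Let $R$ say that the sequence of targets is a non-empty concatenation of blocks, each spelling some $u_i$ on 1-targets and then $v_i$ on 2-targets. This condition is regular, and $K\cap R\neq\emptyset$ iff the instance has a solution. The latter is undecidable [14]. ∎

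### 4.2 Unbounded finite heights

Assume now that $T$ has words of arbitrarily large finite height. We first build timers.

A *setup* $s$ is a word with three tracks, each carrying one start mark, and with an end mark on its last position only. From their marks on, the tracks spell a word $u$ over the alphabet of $T$ and two words $u_1,u_2\in\Sigma^+$. A *run* of $s$ is a non-empty two-track word $(v,t)$ such that $uv\in T$ and $t$ distinguishes $u_1,u_2$. The language
$$Z=\{sr\mid r\text{ is a run of the setup }s\}$$
is definable. Padding a setup on the left does not change its runs. A setup is *exact, of duration $d$*, if it has a run and all of its runs have length $d$.

**Lemma 10.** *For every $d\geq1$, there is an exact setup of duration $d$.*

*Proof.* Take a word of finite height greater than $d$, and follow a longest extension until $d$ letters remain. This gives a non-empty word $u$ of height exactly $d$.

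Since $\sim$ has infinite index on $\Sigma^+$, the lengths of shortest distinguishing words are unbounded. Following a long one until $d$ letters remain gives $u_1,u_2$ whose shortest distinguishing word has length exactly $d$.

A setup for $u,u_1,u_2$ has a run of length $d$. The word $u$ excludes longer runs, and the pair $u_1,u_2$ excludes shorter ones. ∎

**Definition 11.** A word is *$k$-marked* if each of the marks $1,\dots,k$ occurs at exactly one position; marks may coincide. Let $K$ be a definable language of $k$-marked words, with $k\geq1$. Its *shadow* is the set of tuples $(p_1+d,\dots,p_k+d)$, where $d\in\mathbb Z$ and $p_1,\dots,p_k$ are the marked positions of a word of $K$.

Without changing the shadow, we can make $K$ *trimmed*, meaning that its words begin and end at marked positions. To do so, take both quotients by the set of unmarked words, and intersect with this regular condition.

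A shadow quantifies existentially over everything except the marks. Timers allow us to negate this quantifier.

**Lemma 12.** *The complement of a shadow is a shadow. Moreover, every relation of positive arity that is first-order definable from shadows over $(\mathbb Z,<)$ is a shadow.*

*Proof.* Let $Q$ be the shadow of a trimmed language $K$. Let $Y$ consist of the words $sr$ such that:

- $s$ consists of $k$ setups $s_1,\dots,s_k$ of equal length, written in parallel;
- $r$ is a $k$-marked word with $k$ tracks, and track $i$, up to mark $i$, is a run of $s_i$.

Define $Y'$ in the same way, except that $r$ has one more track. From the first mark to the last, this track must spell a word of $K$ with the same marks as $r$. Both languages are definable.

Call $s$ *bad* if $sr'\in Y'$ for some $r'$. This property is definable by a quotient. Since the end of $s$ is marked, the language
$$K'=\{sr\in Y\mid s\text{ is not bad}\}$$
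is definable as well.

If the marks of $sr\in Y$ form a tuple of $Q$, we can add a witness from $K$ to the same runs. Hence $s$ is bad. Conversely, take a tuple outside $Q$, translated so that its entries $d_1,\dots,d_k$ are positive. Let $s$ consist of exact setups of these durations. It has a continuation in $Y$. Every continuation in $Y$ or $Y'$ has its marks at $d_1,\dots,d_k$, so $s$ is not bad. Thus the shadow of $K'$ is the complement of $Q$.

Order and equality are shadows of regular languages. For an existential quantifier, treat a mark as an ordinary part of the alphabet. For a conjunction, write the two witnesses on separate tracks, each between its own delimiters, and require common variables to mark the same positions. A dummy variable is added by padding and marking an arbitrary position. ∎

**Lemma 13.** *Let $Q(\bar x,\bar x')$ be a shadow, where $\bar x,\bar x'$ are $k$-tuples and $Q$ implies $\max\bar x<\min\bar x'$. Then the transitive closure of $Q$ is a shadow.*

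*Proof.* Let $K$ be a trimmed language for $Q$. Encode a chain $\bar x^0,\dots,\bar x^m$, with $m\geq1$, by marking the entries of each tuple, flagging its least and greatest entries, and recording the parity of its index. Such encodings form a regular language.

A witness for step $j$ occupies $[\min\bar x^{j-1},\max\bar x^j]$. Steps of equal parity occupy disjoint intervals, so two tracks hold all the witnesses. The factors that span exactly two consecutive tuples form a regular language. We require each of them to spell, on the track of its parity, a word of $K$ whose marks agree with the two tuples. This is definable. The $2k$ output marks are placed on $\bar x^0$ and $\bar x^m$. ∎

**Lemma 14.** *There is an infinite set $P\subseteq\mathbb N$, with unbounded gaps between consecutive elements, such that the relation $y-x\in P$ is a shadow.*

*Proof.* A setup has two runs of different lengths iff it has a two-track continuation in which the first track is a run and a proper prefix of the second is a run. So exactness is definable.

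Consider the words $sr\in Z$ with $s$ exact. Mark the first and last positions of $s$ and the last position of $r$, and let $Q(x,y,z)$ be the shadow.

Let $f(n)$ be the largest duration of an exact setup of length at most $n+1$, or $0$ if there is none. There are finitely many such setups, so $f(n)$ is finite. The function $f$ is non-decreasing, and it is unbounded by Lemma 10. For $x\leq y$, the number $y+f(y-x)$ is the largest $z$ such that $z=y$ or $Q(x',y,z)$ holds for some $x'\in[x,y]$. By Lemma 12, the relation
$$x\leq y\ \wedge\ z=y+f(y-x)$$
is a shadow.

The set $J=\{n\geq1\mid f(n)>f(n-1)\}$ is infinite. Comparing the values of $z$ for $(x,y)$ and $(x+1,y)$ shows that $y-x\in J$ is a shadow. If $J$ has unbounded gaps, we take $P=J$.

Otherwise, there is an integer $b\geq1$ with $f(n)\geq\lfloor n/b\rfloor\geq n/(2b)$ for all $n\geq b$. Given $x\leq y$, put
$$y_0=y,\qquad y_{j+1}=y_j+f(y_j-x),\qquad g(y-x)=y_{2b+1}-y.$$
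Then $g(n)\geq(2b+1)f(n)>n$ for $n\geq b$. By Lemma 12, the relation
$$x\leq y\ \wedge\ x'=y+1\ \wedge\ y'=x'+g(y-x)$$
between $(x,y)$ and $(x',y')$ is a shadow. By Lemma 13, so is its transitive closure.

Let $P$ contain the numbers $y'-x$ such that some pair $(x',y')$ is reachable from $(x,x+b)$. The associated relation is a shadow. The gaps of $P$ have the form $g^i(b)+1$, and they tend to infinity. ∎

*Proof of Theorem 6 in the unbounded case.* Fix a two-counter machine for which halting from counter values $(a,0)$ is undecidable [12]. Number its control states from $0$. Encode the configuration $(q,a_1,a_2)$ by any tuple $(x,x+q,x+a_1,x+a_2)$.

Let $m$ be the greatest entry of the tuple. Call $x'>m$ a *landing point* if $x'-x\in P$, while $x'-z\notin P$ for all $z$ with $x<z\leq m$. Landing points exist because $P$ has unbounded gaps.

Put $M=x'-x$. The set $P$ contains $M$ and misses $[M-(m-x),M-1]$. Consequently, for every $y\in[x,m]$,
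$$y+M=\min\{y'\geq x'\mid y'-y\in P\}.$$
The exact translation of the tuple to a landing point is therefore first-order definable from shadows. So is the execution of one instruction on the translated tuple, which needs only equality tests and constant offsets.

The resulting step relation satisfies the hypothesis of Lemma 13. By Lemmas 12 and 13, the pairs $(x,x+a)$ such that the machine halts from $(a,0)$ form the shadow of a definable language $K$. For each $a$, having mark 2 exactly $a$ positions after mark 1 is a regular condition. The language $K$ meets it iff the machine halts from $(a,0)$. ∎

## 5 Decidability of MC for HS with a non-regular language

In this section, we prove Theorem 2. Fix a computable set $G\subseteq\mathbb N$ with the following property.

> (G) For all pairwise distinct functions $n\mapsto a_jn+b_j$, with integers $a_j\geq1$ and $b_j$ ($1\leq j\leq m$), and all bits $\epsilon_j$, there is $n\geq0$ such that, for every $j$, $a_jn+b_j\in G$ iff $\epsilon_j=1$.

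To build $G$, enumerate these requirements. For each one, choose $n$ so large that the values are distinct and exceed everything decided so far. Decide these values as required, and exclude all smaller undecided numbers.

Let
$$L_G=\{w\in\mathtt{ba^*b}\mid |w|\in G\}.$$
This language is computable. It is not regular, since (G) prevents $G$ from being ultimately periodic.

A formula $\langle\overline B\rangle\varphi$ changes its truth value at most once along the prefixes of a trace. We use this to show that a formula needs only boundedly many overlapping queries to $G$. Property (G) then lets us obtain any locally consistent answers to such queries.

### 5.1 Query schemes

We use monadic second-order logic (MSO) on words with labeled intervals, called *arcs*. There is one binary relation for each label.

**Definition 15.** A *scheme* is a finite sequence of pairs $(\tau_i,e_i)$, where $\tau_i$ is an MSO sentence and $e_i\in\mathbb N$ is a *radius*.

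An *outcome* on a word is built in rounds. In round $i$, an arc is put on every interval that satisfies $\tau_i$, taken together with the arcs of earlier rounds that it contains. The label of the arc consists of $i$ and an arbitrary bit for each $j\in[-e_i,e_i]$. If the arc has length $n$, this bit is its *claim* about whether $n+j\in G$.

The unique outcome on $w$ whose claims are all true is denoted by $\widehat w$. A scheme is *thin* if it comes with a bound $k$ such that, in every outcome, each position lies in at most $k$ arcs.

Restricting an outcome to a factor gives an outcome, and preserves the truth of the claims.

Fix a thin scheme. The *record* of an outcome gives, at each position, the letter and the list of labels of the arcs ending there. The list is ordered by increasing length, and then by round. Whether an arc is present depends only on the letters, the arcs ending earlier, and the arcs before it in this order. So the record determines the outcome, and we have:

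> (R) After a given record and a given next letter, no possible list of labels is a proper prefix of another.

The arcs of an outcome can be distributed over $k$ *slots*, each holding pairwise disjoint arcs. A *slot code* marks where each slot is opened and closed, with the label at the closing position. Records are projections of slot codes, and are MSO-definable inside outcomes. By the equivalence of MSO and automata [5], a set of outcomes is MSO-definable iff its records form a regular language, effectively. This applies in particular to the set of all outcomes.

A position $z$ is *pending at* $p\geq z$ if the restriction to $[z,p]$ extends properly to the right to an outcome whose whole domain is an arc. This is a regular property of the restriction.

**Lemma 16.** *In all outcomes of a thin scheme, the number of positions pending at any one position is computably bounded.*

*Proof.* Take a deterministic automaton for the set of records. Suppose that $z'<z\leq p$, and that the restrictions to $[z',p]$ and $[z,p]$ lead to the same state. Consider any right extension of the first, together with its restriction to the positions from $z$ on.

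At position $p+1$, the list of the restriction is a prefix of the list of the extension. Both lists are possible from the same state, so they are equal by (R). The states then agree again, and the argument repeats. Hence no arc ending after $p$ starts at $z'$, and $z'$ is not pending at $p$. Distinct pending positions therefore lead to distinct states. ∎

An outcome is *$N$-plausible* if all claims of arcs of length at most $N$ are true, and arcs whose right ends are at distance at most $N$ never make opposite claims about the same number.

Plausibility is effectively MSO-definable. Indeed, let $e$ be the largest radius. Two such arcs that speak of the same number have left ends at distance at most $N+2e$, and the two bounded offsets determine the difference of their lengths.

**Lemma 17.** *Given a thin scheme and an MSO sentence $\theta$, one can compute $N_0$ such that the following holds for all $N\geq2N_0$. Let $\alpha\models\theta$ be an $N$-plausible outcome on a word $uv$. Suppose that $u$ is empty, or that $|v|\geq N$ and the restriction of $\alpha$ to the first $|u|+N$ positions makes only true claims. Then $\widehat{uv'}\models\theta$ for some $v'$ with $|v'|\geq|v|$.*

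*Proof.* Take an automaton with $q$ states for the slot codes of the outcomes satisfying $\theta$. We may assume that its state records which slots are open. Fix an accepting run on a code of $\alpha$.

A slot is *touched* where it is opened or closed. Its *age* is the number of letters read since it was last touched. A non-empty loop of the run is *clean* if each slot is either untouched in it or has the same age at both of its ends.

Put $n_0=q$ and $n_j=n_{j-1}+q\,n_{j-1}^j$. Every window of $n_j$ positions that touches at most $j$ slots contains a clean loop. This is clear for $j=0$. For $j>0$, if one of the touched slots is untouched for $n_{j-1}$ consecutive positions, apply induction. Otherwise, after the first $n_{j-1}$ positions all these slots have age less than $n_{j-1}$, so the state and these ages repeat together.

Let $N_0=n_k$. Divide $v$ into blocks of length $N_0$ and a shorter remainder. Choose a clean loop in each block, and insert $n(N_0+1)^i$ further copies of the $i$-th loop. For every $n\geq0$, the result is an outcome satisfying $\theta$. We choose $n$ so that all its claims are true.

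An arc created by pumping either lies inside one copy of a loop or joins two consecutive copies. In the latter case, cleanness gives it the length and label of the original arc that enters the loop in that slot. In both cases, it has the length and label of an original arc of length at most $2N_0$. Its claims are true.

An original arc *spans* a loop if it occupies its slot, untouched, throughout that loop. Its length grows by the amount inserted at the loops that it spans. If it spans none, it has no block in its interior. It then has length at most $2N_0$, or it starts in $u$ and ends within the first block. Its claims are true by hypothesis.

Each remaining claim concerns a number $an+b$ with $a\geq1$. Loop lengths lie in $[1,N_0]$, so the expansion of $a$ in base $N_0+1$ determines the set of loops spanned. Arcs that span the same non-empty set have right ends at distance at most $2N_0$. By plausibility, two claims with the same $a$ and $b$ agree. Property (G) now supplies $n$. ∎

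### 5.2 From formulas to schemes

**Definition 18.** A language $K\subseteq\Gamma^+$ is *tame* if there are a thin scheme, a margin $D$, and an MSO sentence $\theta$ such that, for all $w\in\Gamma^+$ and all $s,t\in\Gamma^D$,
$$w\in K\iff\widehat{swt}\models\theta.$$

Emptiness of a tame language is decidable from these data. Add to $\theta$ the condition that the length exceeds $2D$. True outcomes are plausible, so by Lemma 17 with $u=\varepsilon$, it suffices to test whether some $2N_0$-plausible outcome satisfies the sentence. This is an emptiness test for a finite automaton.

**Proposition 19.** *Regular subsets of $\Gamma^+$ and the languages $h^{-1}(L_G)$, for codings $h$, are effectively tame. Tame languages are effectively closed under Boolean operations within $\Gamma^+$, under $K\mapsto K\Gamma^+$ and $K\mapsto\Gamma^+K$, and under taking the set of non-empty proper prefixes or suffixes.*

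*Proof.* Regular languages need no arcs. For $h^{-1}(L_G)$, put an arc of radius $0$ on every factor whose image is in $\mathtt{ba^*b}$. Each position lies in at most two such arcs.

A margin can be increased by relativizing $\theta$ to a factor. For Boolean operations, concatenate the schemes and let each ignore the arcs of the other. For $K\Gamma^+$ and $\Gamma^+K$, quantify over the relevant factor and relativize $\theta$ to it and its margins.

Tameness is invariant under reversal, so it remains to treat prefixes. Let $K$ be given by a scheme with bound $k$ and largest radius $e$, a margin $D$, and a sentence $\theta$. Fix $N>D$ as in Lemma 17.

Call a word $u$ *live* if $\widehat{uv}\models\theta$ for some $v$ with $|v|>D$. For $|s|=D$, a non-empty word $w$ is a proper prefix of a word of $K$ iff $sw$ is live. Call an outcome *promising* if it is a prefix of an $N$-plausible outcome satisfying $\theta$. This is a regular, prefix-closed property of records. By Lemma 17, $u$ is live iff
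$$\widehat{uv}\models\theta\text{ for some }v\text{ with }D<|v|<N,\quad\text{or}\quad\widehat{uv}\text{ is promising for some }v\in\Gamma^N.\tag{$*$}$$

We add one round, of radius $N+e$. Let $\mathcal A$ be a deterministic automaton whose state tells whether its input is a record and whether it is promising. An interval $[z,y]$ receives a new arc if both of the following hold.

1. The position $z$ is pending at some $p$ with $y-N\leq p<y$.
2. There are a reachable state $q$ of $\mathcal A$ and a sequence $\lambda$ of at most $k$ labels with the following property. By appending successive labels of $\lambda$ to the lists in the record of $[z,y]$, one can obtain a valid continuation from $q$ that first fails to be promising at $y$.

Both are regular properties of the old outcome on $[z,y]$.

*The new scheme is thin.* By (R), the data $z,q,\lambda$ determine the continuation in condition 2 position by position, and so they determine $y$. Thus each $z$ starts boundedly many new arcs. If a new arc $[z,y]$ contains a position $x$, condition 1 implies that $z$ is pending at some position in $[x-N,x]$. Lemma 16 bounds the number of such $z$. All these bounds are computable.

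*Liveness is definable with margin $N$.* We determine whether $u$ is live from the true outcome of the new scheme on $ut$, for any $t\in\Gamma^N$. Below, hats refer to the old scheme. If $\widehat{ut}$ is promising, then $u$ is live by $(*)$. If $\widehat u$ is not promising, then $u$ is not live.

In the remaining case, $\widehat{ut}$ first fails to be promising at some $y$ with $|u|<y\leq|u|+N$. Every $z$ pending at $|u|$ then has a new arc $[z,y]$. To verify condition 2, take for $q$ the state reached before $z$. Take for $\lambda$ the labels of the arcs that start before $z$ and end in $[z,y]$. There are at most $k$ of them, since they all contain $z$.

For $|v|\leq N$, the outcome $\widehat{uv}$ consists of $\widehat u$, the computable outcome $\widehat v$, and at most $k$ arcs from $u$ into $v$. Each of the latter starts at a position $z$ pending at $|u|$. Its length differs from that of $[z,y]$ by at most $N$, so its true label can be read from the new arc.

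For each of the finitely many words $v$, an MSO sentence can therefore guess these arcs, check that they complete an outcome, check their labels, and evaluate $(*)$. Relativizing the result so that only $D$ letters of the left margin are used gives the required sentence. ∎

*Proof of Theorem 2.* Given $\mathcal K$, let $\Gamma$ be its set of states. Its traces form a regular language. By Proposition 19 and induction, the set of traces satisfying an $\mathsf{HS}(L_G)$ formula is effectively tame. So is the set of initial traces that violate the formula, and its emptiness is decidable. ∎

## 6 Conclusions and future work

For HS with one-step extensions, regular expressions already capture every language that can label intervals with a decidable MC problem. The finiteness of the summaries used in [3] is thus necessary for that logic. For HS itself it is not necessary: the standard modalities cannot tell where an extension begins, and this leaves room for a non-regular labeling.

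The language $L_G$ is artificial, and we do not have a characterization of the languages $L$ for which MC for $\mathsf{HS}(L)$ is decidable. We also leave open whether Theorem 1 holds with only one of the two one-step modalities, and whether it holds for plain HS when all derivatives $u^{-1}Lv^{-1}$ are available as atoms.
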